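# Fundamental Limits on Continuous Approximations of Projected Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Projected Dynamical Systems* (PDSs) can be approximated by Lipschitz dynamics built from *Control Barrier Functions* (CBFs). We ask how much better an arbitrary finite-dimensional Lipschitz controller, with internal states and a read-out map, can do. For the saturating integrator on a half-line with inputs in $[-1,1]$, the answer is exact. Every time-invariant realization that has bounded states, works from an open set of initial states, and contracts volume at rate at most $\Lambda$ has an infinite-horizon error band of width at least $(\ln 2)/\Lambda$, whatever its dimension. A CBF attains this value. Next, consider a PDS with one smooth constraint and a nondegenerate rest point on the boundary, coupled to an unknown plant of smoothness order $r$. Every controller with $N$ states and Lipschitz constant $L$ has a worst-case finite-horizon error of at least $c[N(L+\ln N)]^{-(r+1)}$. For $r\in\{0,1\}$, a $C^3$ constraint, large $L$, and $N$ above the dimension of the PDS, we construct safe controllers with error at most $C[\ln N/(NL)]^{r+1}$. In this setting, on plants of bounded speed, the optimal error for fixed $N$ is of order $L^{-2}$, which CBF-based dynamics do not reach.

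## I. Introduction

*Projected Dynamical Systems* (PDSs) follow a nominal vector field inside a set $\mathcal S$ and slide along its boundary when that field points outwards. As controllers, they appear in saturated integral control and feedback optimization [1], [2]. Their right-hand side is discontinuous.

*Control Barrier Functions* (CBFs) [3] keep trajectories in $\mathcal S$ through a Lipschitz correction governed by a gain $\alpha$. Delimpaltadakis, Cortés and Heemels [1] proved that CBF-based dynamics converge uniformly to the PDS as $\alpha\to\infty$, also in feedback with a plant. They proposed this as a continuous way of implementing PDS-based controllers.

In this work, we ask how accurate *any* continuous implementation can be at a given gain. If the controller's state is also its output, there is an elementary limit, as a Lipschitz field cannot follow the kink of a trajectory hitting the boundary. That limit disappears once a read-out map is allowed, since a saturation produces kinks at no cost in gain. We identify an obstruction that survives read-outs and extra states. A PDS merges trajectories, and thereby erases information. A Lipschitz flow is invertible, and can make room for new information only by contracting volume.

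### Contributions

1. For the scalar saturating integrator, we compute the smallest infinite-horizon error compatible with a given rate of volume contraction, over bounded, time-invariant realizations of any dimension that tolerate small initial errors. CBF-based dynamics with a suitable barrier attain it exactly (Thm. IV.1).
2. For PDSs with one smooth constraint and a nondegenerate boundary rest point, we bound from below the error of every Lipschitz controller that does not know the plant. The bound holds even for the time-averaged error (Thm. IV.2).
3. For $C^3$ constraints and the two lowest orders of plant smoothness, we match this bound for large gains, up to a constant when the number of states is fixed and up to logarithms otherwise (Thm. IV.3). Thus, additional states can be traded for gain.

### Related work

The convergence theorem of [1] extends [4] and complements the comparison of vector fields in [5]. Anti-windup approximations converge to PDSs as well [6], and play operators arise as limits of fast-slow systems [7]. Each of these works studies one family of approximations. We know of no earlier lower bound that covers all finite-dimensional Lipschitz implementations of a PDS. The metric-entropy bounds of [8] concern the description of whole classes of fading-memory systems, and [9] relates accuracy to entropy production in Markov networks.

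That erasure requires contraction of phase space is Landauer's principle [10]. The entropy count behind Thm. IV.2 adapts the argument by which reversible and quantum automata need many states to remember their last letter [11], [12]. Our upper bound borrows anti-windup feedback from [6], clocked registers from [13], and the classical device of reducing reflection at a smooth boundary to reflection on a half-line.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{vol}$ for Lebesgue measure, $x_+=\max\{x,0\}$, and $\mathcal L_fh(z,x)=\nabla h(x)^\top f(z,x)$. The constants $c,C>0$ may change from line to line. They never depend on $N$, $L$, $\alpha$, the plant or the initial condition.

### B. Reflection on a half-line

The *saturating integrator* with input $b$ is given by $\dot y=b$ if $y>0$, and $\dot y=b_+$ if $y=0$. Its solution from $y_0\ge0$ is given by Skorokhod's formula [14]:
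$$\Gamma(y_0,b)(t)=\max\Big\{y_0+\int_0^tb,\ \max_{0\le s\le t}\int_s^tb\Big\}.\tag{1}$$

### C. Volume and entropy

Let a vector field on $\mathbb R^N$, possibly time-varying, be Lipschitz in the state, with divergence at least $-\Lambda$ almost everywhere. Its flow $\Phi$ over a time $t$ is a bi-Lipschitz homeomorphism, and
$$|\det D\Phi|\ge e^{-\Lambda t}\quad\text{a.e.}\tag{2}$$
This is Liouville's formula, extended to Lipschitz fields by mollification. If the field is $L$-Lipschitz in some norm, the eigenvalues of its Jacobian have modulus at most $L$, so one may take $\Lambda=NL$.

Let $\mathrm{Ent}$ denote differential entropy, $I$ mutual information, and $\mathrm{Ent}_2$ the binary entropy function, all in nats. Let $X$ have a bounded density with bounded support, and let $s$ be a fair bit. We use the following facts [15].

- **(E1)** $\mathrm{Ent}(\Phi(X))=\mathrm{Ent}(X)+\mathbb E\ln|\det D\Phi(X)|$.
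- **(E2)** $\mathrm{Ent}(X)=\mathrm{Ent}(X\mid s)+I(s;X)$. If $s$ can be guessed from $X$ with error probability $p$, then $I(s;X)\ge\ln2-\mathrm{Ent}_2(p)$.
- **(E3)** If $X$ takes values in $B$, then $\mathrm{Ent}(X)\le\ln\mathrm{vol}\,B$, with equality for the uniform distribution.

## III. Background on Projected Dynamical Systems and Their Implementations

Fix a horizon $T>0$, a positive definite matrix $P$, a map $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, and a set $\mathcal S=\{x\in\mathbb R^n\mid h(x)\ge0\}$.

**Assumption 1.** $\mathcal S$ is nonempty and compact, $h$ is differentiable with locally Lipschitz gradient, and $\nabla h\ne0$ on $\{h=0\}$. The map $f$ is bounded and Lipschitz.

A locally Lipschitz $f$ is covered after truncation outside a compact operating region.

### A. Projected Dynamical Systems

Let $\nu=P^{-1}\nabla h/(\nabla h^\top P^{-1}\nabla h)$ wherever $\nabla h\neq0$. A plant in feedback with a PDS-based controller is
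$$\dot\zeta=g(t,\zeta,\xi),\qquad \dot\xi=f(\zeta,\xi)+\mathbf 1_{\partial\mathcal S}(\xi)\big(-\mathcal L_fh(\zeta,\xi)\big)_+\nu(\xi).\tag{3}$$
Here, $\dot\xi$ is the projection of $f$ onto the tangent cone of $\mathcal S$ in the metric $P$. In particular, $\|\dot\xi\|\le C\|f(\zeta,\xi)\|$. We consider the following classes of plants.

- $\mathcal G_0$ consists of the continuous $g$ with $\|g(t,z,u)-g(t,z',u')\|\le\|z-z'\|+\|u-u'\|$.
- For $r\ge1$, $\mathcal G_r$ consists of the $g\in\mathcal G_0$ of class $C^{r-1}$ whose partial derivatives of orders $0,\dots,r-1$ have norm at most $1$.

Thus, $\mathcal G_1$ contains the plants of bounded speed. Bounds other than $1$ would only affect constants. Solutions of (3) exist [16], and are unique by the usual one-sided Lipschitz estimate on prox-regular sets.

### B. Continuous implementations

The CBF-based dynamics of [1] replace the second equation of (3) by
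$$\dot x=f(\zeta,x)+\big(-\mathcal L_fh(\zeta,x)-\alpha h(x)\big)_+\nu(x).\tag{4}$$
We compare them with a much larger class of controllers.

**Definition III.1.** Let $N,L\ge1$. An *$(N,L)$-implementation* is a controller
$$\dot\eta=F(t,\hat\zeta,\eta),\qquad u=H(t,\hat\zeta,\eta),\qquad\eta\in\mathbb R^N,$$
where $F$ and $H$ are continuous and, for some norm $|\cdot|$ on $\mathbb R^N$,
$$\max\big\{|F(t,z,\eta)-F(t,z',\eta')|,\ \|H(t,z,\eta)-H(t,z',\eta')\|\big\}\le L\big(\|z-z'\|+|\eta-\eta'|\big).$$
It is connected to the plant by $\dot{\hat\zeta}=g(t,\hat\zeta,u)$ and $\hat\zeta(0)=\zeta(0)$. Its initial state is an arbitrary function of $(\zeta(0),\xi(0))$. The controller may depend on $f,h,P,T$, but not on $g$.

For large $\alpha$, the dynamics (4), suitably extended outside $\mathcal S$, form an $(n,C\alpha)$-implementation. The best achievable error is
$$E_r(N,L)=\inf\ \sup_{g\in\mathcal G_r}\ \sup_{(\zeta(0),\xi(0))\in\mathbb R^m\times\mathcal S}\ \max_{t\le T}\big(\|\hat\zeta(t)-\zeta(t)\|+\|u(t)-\xi(t)\|\big),$$
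where the infimum runs over all $(N,L)$-implementations.

**Remark 1.** Some uncertainty about the plant is essential, as otherwise a controller could replay a precomputed trajectory. The controller (4) does not use $g$ either. ∎

## IV. The Limits of Continuous Approximations

We first treat the scalar integrator, then give the general lower bound, and finally show when it is attained. The proofs are in Section VII.

### A. CBF-based dynamics are exactly optimal for the saturating integrator

Let $0<v_-<\infty$ and $0<v_+\le\infty$. Consider $\xi=\Gamma(0,v)$ on $[0,\infty)$, for piecewise constant, right-continuous real inputs with $-v_-\le v\le v_+$.

**Definition IV.1.** A *realization* is a system $\dot\eta=F(v,\eta)$, $u=H(v,\eta)$ on some $\mathbb R^N$, together with a nonempty open set $\Omega$ of initial states, such that:

1. $F(v,\cdot)$ is Lipschitz for each $v$, while $H$ is an arbitrary real function;
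2. for each $\ell>0$, the states reached from $\Omega$ while $\xi\le\ell$ form a bounded set.

It has *dissipation at most $\Lambda$* if $\mathrm{div}_\eta F(v,\cdot)\ge-\Lambda$ a.e., for every $v$. It has an *error band of width $\delta$* if a single interval of length $\delta$ contains $u(t)-\xi(t)$ for all inputs, times and initial states.

**Theorem IV.1.** *Let $\Lambda>0$. If a realization has dissipation at most $\Lambda$ and an error band of width $\delta$, then*
$$\delta\ \ge\ \delta_*:=\frac{v_+}{\Lambda}\ln\Big(1+\frac{v_-}{v_+}\Big),$$
*where $\delta_*=v_-/\Lambda$ if $v_+=\infty$. Equality is attained by the CBF-based dynamics (4) with $f=v$, $\alpha=\Lambda$, state $\eta=h(x)$ and output $u=x$, for the barrier*
$$h(x)=1-e^{-\Lambda x/v_+}\quad(v_+<\infty),\qquad h(x)=x\quad(v_+=\infty).$$
*These realizations satisfy $\xi\le u\le\xi+\delta_*$.*

For $|v|\le1$, this gives $\delta_*=(\ln2)/\Lambda$. For inputs that are only bounded below, the optimum is the textbook filter $\dot x=\max\{v,-\alpha x\}$.

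**Remark 2.** The openness and boundedness requirements cannot be dropped. Without either one, appending an unstable coordinate would raise the divergence at no cost. ∎

### B. A lower bound for all Lipschitz implementations

We now return to (3). We need a point at which the plant can push the controller both into and away from the boundary.

**Assumption 2.** There are $z_*\in\mathbb R^m$, $x_*\in\partial\mathcal S$, a unit vector $d$ and $\kappa>0$ such that $f(z_*,x_*)=0$ and $\mathcal L_fh(z_*+\theta d,x_*)=\kappa\theta+o(\theta)$ as $\theta\to0$.

**Theorem IV.2.** *Let Assumptions 1 and 2 hold, and let $r\ge0$ be an integer. There is $c>0$ with the following property. For every $(N,L)$-implementation, there is a $C^\infty$ plant $g\in\mathcal G_r$ such that, starting from $(z_*,x_*)$,*
$$\frac1T\int_0^T\|u(t)-\xi(t)\|\,dt\ \ge\ \frac{c}{[N(L+\ln N)]^{r+1}}.$$
*In particular, the same bound holds for $E_r(N,L)$.*

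**Remark 3.** The implementation may be time-varying and need not keep $u$ in $\mathcal S$. No boundedness or robustness is required of it. The plants in the proof stay near $z_*$, and become autonomous when a clock is appended to their state. ∎

### C. Implementations that attain the bound

**Theorem IV.3.** *Let Assumption 1 hold, let $h\in C^3$, and let $r\in\{0,1\}$. There are $C$ and $L_0$ such that, for all $N\ge n+1$ and $L\ge L_0$,*
$$E_r(N,L)\le C\Big(\frac{\ln N}{NL}\Big)^{r+1}.$$
*The bound is achieved by an explicit implementation with $u(t)\in\mathcal S$ on $[0,T]$. For $N=n+1$, this implementation is time-invariant.*

**Corollary IV.1.** *Let Assumptions 1 and 2 hold, $h\in C^3$, $r\in\{0,1\}$ and $N\ge n+1$. For $L\ge\max\{L_0,\ln N\}$,*
$$c\,(NL)^{-(r+1)}\le E_r(N,L)\le C(\ln N)^{r+1}(NL)^{-(r+1)}.$$
*In particular, for fixed $N$ and $L\to\infty$, $E_0=\Theta(L^{-1})$ and $E_1=\Theta(L^{-2})$.*

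*Proof.* Combine Thms. IV.2 and IV.3. ∎

**Remark 4.** Under Assumptions 1 and 2, the worst-case error of (4) is at least $c/\alpha$ for large $\alpha$, in every class $\mathcal G_r$. To see this, take $g=0$ and $\zeta(0)=z_*-\theta d$ with a small $\theta>0$. Then $\mathcal L_fh\le-v<0$ near $x_*$, for some constant $v$. Start near $x_*$ at a point where $h=v/\alpha$. At time $1/\alpha$, the PDS is on $\partial\mathcal S$, whereas $\dot h\ge-\alpha h$ along (4) gives $h(x)\ge v/(e\alpha)$. Hence, in the setting of Cor. IV.1 with $r=1$, one extra state and a read-out improve on (4) by a full order. No fixed number of further states improves that order again. ∎

## V. Examples

### A. A second-order filter built from a CBF

Place the scalar CBF filter between a first-order lag and its inverse:
$$\dot{\bar b}=\alpha(b-\bar b),\qquad\dot x=\max\{\bar b,-\alpha x\},\qquad u=x+\dot x/\alpha,$$
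with $\bar b(0)=0$ and $x(0)=y_0$. The variable $\rho=x+\bar b/\alpha$ satisfies $\dot\rho=b+\alpha(\rho_+-\rho)$, and $u=\rho_+$. This is exactly the scalar anti-windup scheme of [6], which makes concrete a link suggested in [1]. By Lemma VII.2 below, $u$ tracks $\Gamma(y_0,b)$ with error $O(\alpha^{-2})$ for Lipschitz inputs.

### B. Feedback optimization and synchronverter control

The feedback-optimization controller of [1] has $f(z,x)=2-z_1-z_2$ and $h(x)=0.36-x^2$. Assumption 2 holds with $z_*=(1,1)$, $x_*=0.6$, $d=(1,0)$ and $\kappa=1.2$.

The synchronverter controller of [1] integrates the error between a reference and the measured power. At a fixed power angle, the power is an invertible linear function of the currents, so Assumption 2 holds at every boundary point.

After truncation of $f$, Cor. IV.1 applies to both controllers, when they must work for every plant in $\mathcal G_r$.

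## VI. Conclusion

The accuracy of a Lipschitz implementation of a PDS is limited by the rate at which it can contract volume. For the saturating integrator with bounded inputs, CBF-based dynamics use this resource optimally. Under the assumptions of Cor. IV.1, plants of bounded speed allow one more order of accuracy, and the product of dimension and gain determines the error up to logarithms. We have not closed the logarithmic gap in $N$, and we do not know whether the exponent of Thm. IV.2 is attained for $r\ge2$.

## VII. Technical Results and Proofs

### A. Proof of Thm. IV.1

**Lower bound.** Suppose first that $v_+<\infty$. Let $J$ be an interval of length $\delta$ that contains all errors. Fix $\delta'>\delta$ and an integer $k\ge1$, and put $\tau=\delta'/(kv_+)$. Let $U$ be the flow of $F(v_+,\cdot)$ over time $\tau$, and $D$ the flow of $F(-v_-,\cdot)$ over time $\tau v_+/v_-$. The input of $U$ raises $\xi$ by $v_+\tau$. The input of $D$ lowers $\xi$ by the same amount, or to zero.

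Let $R$ be the union of the images of $\Omega$ under all finite compositions of $D$ and $D\circ U$, including the identity. The set $R$ is open and nonempty. Each of its points is reached at a moment when $\xi=0$, by an input along which $\xi\le v_+\tau$. Hence $R$ is bounded, and $0<\mathrm{vol}\,R<\infty$.

Put $W=U(R)\setminus R$. By construction, $D(R\cup W)\subseteq R$. The sets $R$ and $W$ are disjoint, so (2) gives
$$\mathrm{vol}\,W\le\big(e^{\Lambda\tau v_+/v_-}-1\big)\mathrm{vol}\,R.\tag{5}$$

The input may be switched to $0$ at any moment. Therefore, $H(0,\eta)\in J$ for $\eta\in R$, and $H(0,\eta)\in\delta'+J$ for $\eta\in U^k(R)$. Since $\delta'>\delta$, the sets $R$ and $U^k(R)$ are disjoint. Each $\eta\in R$ thus has a first index $j\in\{1,\dots,k\}$ with $U^j\eta\notin R$, and then $U^j\eta\in W$. It follows that $R\subseteq\bigcup_{j=1}^kU^{-j}(W)$. By (2),
$$\mathrm{vol}\,R\le\sum_{j=1}^ke^{\Lambda j\tau}\,\mathrm{vol}\,W.\tag{6}$$
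Combining (5) and (6), and letting $k\to\infty$, we obtain
$$1\le\frac{\Lambda v_+}{v_-}\int_0^{\delta'/v_+}e^{\Lambda t}\,dt=\frac{v_+}{v_-}\big(e^{\Lambda\delta'/v_+}-1\big).$$
This is equivalent to $\delta'\ge\delta_*$, and we let $\delta'\downarrow\delta$. For $v_+=\infty$, apply the result to every finite upper bound on the input, and let that bound tend to infinity.

**Attainment.** For $v_+<\infty$, the dynamics (4) in the coordinates $x$ and $\eta=h(x)$ read
$$\dot x=\max\{v,\ -v_+(e^{\Lambda x/v_+}-1)\},\qquad\dot\eta=\Lambda\max\{(1-\eta)v/v_+,\ -\eta\}.$$
The second field is Lipschitz in $\eta$, with derivative at least $-\Lambda$. The same holds for $\dot\eta=\max\{v,-\Lambda\eta\}$ when $v_+=\infty$. Take $\Omega=h((0,\delta_*))$, and let $H=h^{-1}$ on the range of $h$.

In both cases, $x\ge0$ and $\dot x\ge v$, with $\dot x=v$ whenever $x\ge\delta_*$. So $x-\xi$ can increase only where $x<\delta_*$, and there $x-\xi<\delta_*$. It can decrease only where $\xi=0$, and there $x-\xi\ge0$. Hence $0\le x-\xi\le\delta_*$, which also gives the required boundedness. ∎

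### B. Proof of Thm. IV.2

We first construct plants that make the PDS store a bit and erase it again, $k$ times in a row.

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\int\beta=1/2$. Let $T_0\le\min\{T,1\}$ and $a_0$ be positive constants. For an integer $k\ge1$, put $\tau=T_0/(3k)$ and $a=a_0\tau^r$. For a word $\mathbf s\in\{0,1\}^k$, define
$$\omega_{\mathbf s}(t)=\sum_{i=1}^k\Big[-\beta\big(\tfrac t\tau-3i+3\big)+\tfrac{s_i}2\,\beta\big(\tfrac t\tau-3i+2\big)\Big],\qquad g_{\mathbf s}(t)=a\,\dot\omega_{\mathbf s}(t)\,d.$$
The $i$-th letter consists of a negative pulse, a positive pulse if $s_i=1$, and a pause $J_i=[(3i-1)\tau,3i\tau]$. Starting from $(z_*,x_*)$, we have $\hat\zeta=\zeta=z_*+a\omega_{\mathbf s}d$.

**Lemma VII.1.** *There are $T_0,a_0,c_1>0$ such that the following holds for every $k$. All $g_{\mathbf s}$ belong to $\mathcal G_r$. Moreover, there are sets $X_0,X_1\subset\mathcal S$ at distance at least $\delta:=c_1a\tau$ from each other, such that $\xi(t)\in X_{s_i}$ for all $\mathbf s$, $i$ and $t\in J_i$.*

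*Proof.* For $1\le j\le r$, the derivative of $g_{\mathbf s}$ of order $j-1$ is bounded by $a_0\tau^{r-j}\|\beta^{(j)}\|_\infty$. This is at most $1$ when $a_0$ is small.

Since $f(z_*,x_*)=0$, we have $\|\dot\xi\|\le C(a+\|\xi-x_*\|)$, and so $\|\xi(t)-x_*\|\le a(e^{Ct}-1)$. Put $b=\mathcal L_fh(\zeta,\xi)$. The function $\mathcal L_fh$ is Lipschitz on $\mathbb R^m\times\mathcal S$. By Assumption 2, we can therefore fix $T_0$ and $a_0$, independently of $k$ and $\mathbf s$, so that
$$|b-\kappa a\omega_{\mathbf s}|\le\kappa a/100\quad\text{on }[0,T_0].$$

By (3), $h(\xi)=\Gamma(0,b)$. With $y_*=\kappa a\tau$, we claim that
$$|h(\xi(t))-s_iy_*/4|\le0.03\,y_*\quad\text{for }t\in J_i.\tag{7}$$
By induction, $h(\xi)\le0.28\,y_*$ at time $(3i-3)\tau$. Apply (1) from that time to $t\in J_i$. Replacing $b$ by $\kappa a\omega_{\mathbf s}$ changes the result by at most $0.03\,y_*$. After this replacement, the first entry of (1) is at most $(0.28-0.5+s_i/4)y_*$, and the second equals $s_iy_*/4$. This proves (7).

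Let $X_j=\{x\in\mathcal S\mid|h(x)-jy_*/4|\le0.03\,y_*\}$. These sets are at distance at least $0.19\,y_*/L_h$, where $L_h$ is a Lipschitz constant of $h$ on $\mathcal S$. ∎

*Proof of Thm. IV.2.* Choose $\mathbf s$ uniformly at random, and let $\epsilon(t)=\mathbb E\|u(t)-\xi(t)\|$. Suppose that
$$\int_0^{T_0}\epsilon(t)\,dt\le T_0\delta/48.\tag{8}$$
We show that this is impossible for large $k$.

**Step 1: the state reveals the current letter.** Let $t_i$ minimize $\epsilon$ over $J_i$, and put $t_0=0$. By (8), $\frac1k\sum_i\epsilon(t_i)\le\delta/16$.

Run a second copy $\tilde\eta$ of the controller with the same signal $\zeta$. Draw its initial state, independently of $\mathbf s$, uniformly from the $|\cdot|$-ball of radius $R_0=\delta e^{-LT_0}/(4L)$ around $\eta(0)$. By Grönwall's inequality, its output $\tilde u$ satisfies $\|\tilde u-u\|\le\delta/4$ on $[0,T_0]$.

Guess $s_i$ by choosing whichever of $X_0,X_1$ is nearer to $\tilde u(t_i)=H(t_i,z_*,\tilde\eta(t_i))$. The guess is a function of $\tilde\eta(t_i)$, and it is correct whenever $\|u(t_i)-\xi(t_i)\|<\delta/4$. By Markov's inequality, its error probability satisfies $p_i\le4\epsilon(t_i)/\delta$. Hence $\frac1k\sum_ip_i\le1/4$.

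**Step 2: entropy grows.** On $[t_{i-1},t_i]$, the signal $\zeta$ depends only on $s_i$. So $\tilde\eta(t_i)=\Phi_{i,s_i}(\tilde\eta(t_{i-1}))$ for two deterministic flows $\Phi_{i,0}$ and $\Phi_{i,1}$, and $s_i$ is independent of $\tilde\eta(t_{i-1})$. All these states have bounded densities with bounded supports. By (E1), (E2) and (2),
$$\mathrm{Ent}(\tilde\eta(t_i))\ge\mathrm{Ent}(\tilde\eta(t_{i-1}))-NL(t_i-t_{i-1})+\ln2-\mathrm{Ent}_2(p_i).$$
The function $\mathrm{Ent}_2$ is concave and increasing on $[0,1/2]$, and $\ln2-\mathrm{Ent}_2(1/4)>1/8$. Summing over $i$ gives
$$\mathrm{Ent}(\tilde\eta(t_k))-\mathrm{Ent}(\tilde\eta(0))\ge k/8-NLT_0.\tag{9}$$

**Step 3: there is not enough room.** Compare $\tilde\eta$ with the trajectory from $\eta(0)$ driven by the constant signal $z_*$. By Grönwall's inequality, $\tilde\eta(t_k)$ lies in a fixed ball of radius $(R_0+a)e^{LT_0}$. By (E3), the left side of (9) is at most $N[LT_0+\ln(1+a/R_0)]$.

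Here, $a/R_0=12\,kLe^{LT_0}/(c_1T_0)$. As $L\ge1$ and $T_0\le1$, we obtain
$$k\le C_1N(L+\ln k)\tag{10}$$
for a constant $C_1$.

Put $\ell=L+\ln N$ and $k=\lceil C_2N\ell\rceil$, with $C_2\ge1$. Then $L+\ln k\le(2+\ln(2C_2))\ell$, so (10) forces $C_2\le C_1(2+\ln(2C_2))$. Fix $C_2$ so large that this is false.

For this $k$, (8) fails. Some word therefore satisfies $\int_0^{T_0}\|u-\xi\|\,dt>T_0\delta/48$, where $\delta=c_1a_0(T_0/(3k))^{r+1}$ and $k\le2C_2N\ell$. This proves the theorem. ∎

### C. Proof of Thm. IV.3

We first approximate the saturating integrator. Consider
$$\dot\rho=b+\alpha(\hat y-\rho),\qquad\dot w_j=\psi_jb-\alpha(1-\psi_j)w_j,\qquad\hat y=\max\{0,\rho,\chi_1w_1,\dots,\chi_Mw_M\},\tag{11}$$
with $\rho(0)=y_0\ge0$ and $w_j(0)=0$ for $j=1,\dots,M$. Each register $w_j$ alternates between recording an integral of $b$ and resetting slowly. The schedules are staggered, so that fresh registers become available much faster than any single one resets.

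**Lemma VII.2.** *Let $\alpha>0$ and $r\in\{0,1\}$. Let either $M=0$ and $\tau=1/\alpha$, or $M\ge12$ and $\tau=8\ln M/(M\alpha)$. There are continuous gates $\psi_j,\chi_j:[0,T]\to[0,1]$ such that:*

1. *If $b$ is continuous, $|b|\le K$, and $b$ is $K$-Lipschitz when $r=1$, then $|\hat y-\Gamma(y_0,b)|\le8K\tau^{r+1}$ on $[0,T]$.*
2. *For continuous inputs $b,b'$ and the same $y_0$, the outputs satisfy $|\hat y(t)-\hat y'(t)|\le\int_0^t|b-b'|$.*

*Proof.* Write $y=\Gamma(y_0,b)$ and $\mu=\max\{0,\chi_1w_1,\dots,\chi_Mw_M\}$. Then $\dot\rho=b+\alpha(\mu-\rho)_+$. If $M=0$, then $\mu=0$ and Step 1 is omitted.

**Step 1: the registers.** Put $\Delta=M\tau/2$ and $q=e^{-\alpha\Delta}=M^{-4}$. The *windows* of register $j$ are the intervals $[\sigma,\sigma+\Delta]$ with $\sigma\in(j+M\mathbb Z)\tau$. Let $\chi_j$ vanish outside these windows and equal $1$ on each $[\sigma+\tau,\sigma+\Delta-\tau]$.

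We claim that $\psi_j$ can be chosen so that each window meeting $[0,T]$ has a time $\sigma'\ge0$, with $\sigma-\tau\le\sigma'\le\sigma_+$, for which
$$\Big|w_j(t)-\int_{\sigma'}^tb\Big|\le2K\tau^{r+1}\quad\text{for }t\in[\sigma,\sigma+\Delta]\cap[0,T].\tag{12}$$

First, let $\psi_j$ be the indicator of the windows, so that $\dot w_j=b$ inside them. If $\sigma\le0$, then $\sigma'=0$ gives zero error. If $\sigma>0$, then
$$w_j(\sigma)=\sum_{i\ge1}q^i\int_{I_i}b,\qquad I_i=[\sigma-2i\Delta,\ \sigma-(2i-1)\Delta]\cap[0,\infty).$$
Put $\theta=\sum_iq^i\,\mathrm{vol}\,I_i$ and $\sigma'=\sigma-\theta$. Note that $\theta\le\sigma$ and $\theta\le2q\Delta=M^{-3}\tau$.

- For $r=0$, both $w_j(\sigma)$ and $\int_{\sigma'}^\sigma b$ have modulus at most $K\theta$.
- For $r=1$, they differ from $\theta b(\sigma)$ by at most $2K\Delta^2\sum_iiq^i\le M^{-2}K\tau^2$ and $K\theta^2/2$, respectively.

In both cases, the error in (12) is at most $K\tau^{r+1}$.

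Now replace the indicator by a continuous gate with values in $[0,1]$. Since $|w_j|\le KT$, this changes $w_j$ by at most $K(1+\alpha T)$ times the $L^1$ distance between the gates. A sufficiently close gate, chosen independently of $b$ and $K$, gives (12).

**Step 2: upper estimate.** By (1) and (12), $\mu\le y+2K\tau^{r+1}$. As $\dot y\ge b$, the difference $\rho-y$ cannot increase while it exceeds $2K\tau^{r+1}$. It starts at zero, so $\hat y\le y+2K\tau^{r+1}$.

**Step 3: lower estimate.** Fix $t$. If $y(t)=0$ or $y(t)=y_0+\int_0^tb$, then $\hat y(t)\ge y(t)$, because $\hat y\ge0$ and $\dot\rho\ge b$.

Otherwise, $y(t)=\int_s^tb$ for a maximizer $s\in(0,t)$ in (1). Then $b(s)=0$, so $|b(t')|\le K|t'-s|^r$ for all $t'$. Integrating $\dot\rho\ge b-\alpha\rho$ over $[0,s]$ gives $\rho(s)\ge-K\alpha^{-(r+1)}$.

Define $\gamma(t')=\int_s^{t'}b-\rho(t')$. Then
$$\dot\gamma=-\alpha(\hat y-\rho)\le0,\qquad\gamma(s)\le K\alpha^{-(r+1)},\qquad y(t)-\hat y(t)\le\gamma(t).$$
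This settles the case $M=0$.

For $M\ge12$, take the window with $\sigma\in(s-2\tau,s-\tau]$. Its gate $\chi_j$ equals $1$ on $[s,s+\Delta/2]$, since $3\tau\le\Delta/2$. Moreover, $\sigma'\in[s-3\tau,s]$, so $|\int_{\sigma'}^sb|\le5K\tau^{r+1}$. By (12),
$$\hat y(t')\ge\int_s^{t'}b-7K\tau^{r+1}\quad\text{for }t'\in[s,s+\Delta/2]\cap[0,T].$$
If $t\le s+\Delta/2$, we are done. Otherwise, $\dot\gamma\le-\alpha(\gamma-7K\tau^{r+1})$ on this interval. Since $e^{-\alpha\Delta/2}=M^{-2}$ and $\tau\ge1/(M\alpha)$,
$$\gamma(t)\le\gamma(s+\Delta/2)\le7K\tau^{r+1}+M^{-2}K\alpha^{-(r+1)}\le8K\tau^{r+1}.$$

**Step 4: dependence on the input.** Let $J(t)=\int_0^t|b-b'|$. The linear equations for the registers give $|w_j-w_j'|\le J$, and hence $|\mu-\mu'|\le J$. Wherever $\rho-\rho'>J$, we have $\mu-\rho<\mu'-\rho'$, so $\rho-\rho'-J$ cannot increase there. By symmetry, $|\rho-\rho'|\le J$, and item 2 follows. ∎

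The next lemma shows that the whole discontinuity of (3) can be placed in a single saturating integrator.

**Lemma VII.3.** *Let Assumption 1 hold, with $h\in C^3$. There are maps $\pi:\mathcal S\to\mathbb R^n$ and $\phi:\mathcal S\to[0,\infty)$, a Lipschitz map $G$, and bounded Lipschitz maps $A,B$, all independent of $g$, with the following property. Along every solution of (3), $p=\pi(\xi)$ and $y=\phi(\xi)$ satisfy*
$$\dot p=A(\zeta,\xi),\qquad y=\Gamma\big(y(0),B(\zeta,\xi)\big),\qquad\xi=G(p,y).$$

*Proof.* Modify $\nu$ away from $\partial\mathcal S$ so that it is $C^2$ on $\mathbb R^n$ with compact support. Choose $\bar y>0$ with $\bar y\,\mathrm{Lip}(\nu)\le1/2$, and put
$$\phi=\bar y\tanh(h/\bar y),\qquad\pi(x)=x-\phi(x)\nu(x).$$
On $\partial\mathcal S$, we have $\phi=0$ and $\nabla\phi^\top\nu=1$, and therefore $D\pi\,\nu=0$.

Define $A=D\pi\,f$ and $B=\nabla\phi^\top f$, both multiplied by a smooth cutoff in $x$ that equals $1$ on $\mathcal S$. They are bounded and Lipschitz. The equations for $p$ and $y$ follow from (3) and the chain rule.

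Let $G(p,y)$ be the fixed point of the $\tfrac12$-contraction $x\mapsto p+\min\{y_+,\bar y\}\nu(x)$. Then
$$\|G(p,y)-G(p',y')\|\le2\|p-p'\|+2\|\nu\|_\infty|y-y'|.$$
Finally, $G(\pi(x),\phi(x))=x$ on $\mathcal S$, since $0\le\phi<\bar y$ there. ∎

*Proof of Thm. IV.3.* The compact set $\mathcal S$ is prox-regular, so the projection onto it is single-valued and Lipschitz on a neighborhood [17]. Extend this projection to a Lipschitz map $Q$ on $\mathbb R^n$.

Take $M=N-n-1$ if this number is at least $12$. Otherwise, take $M=0$ and leave the spare states idle. The controller consists of (11), driven by $\hat b=B(\hat\zeta,\hat x)$, together with
$$\dot{\hat p}=A(\hat\zeta,\hat x),\qquad\hat x=G(\hat p,\hat y),\qquad u=Q(\hat x).$$
It is initialized with $\hat p(0)=\pi(\xi(0))$ and $y_0=\phi(\xi(0))$. For $M=0$, it is time-invariant.

In the norm $\max\{\|\hat p\|,|\rho|,|w_1|,\dots,|w_M|\}$, the signal $\hat y$ is a $1$-Lipschitz function of the state. Thus, the vector field has Lipschitz constant at most $2\alpha+C$, and the read-out at most $C$, independently of $M$. With $\alpha=L/4$ and $L_0$ large, this is an $(N,L)$-implementation. In both cases for $M$, we have $\tau\le C\ln N/(NL)$.

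Along (3), the signal $b=B(\zeta,\xi)$ is bounded by a constant $K$. If $r=1$, we may also take it to be $K$-Lipschitz, because $\|\dot\zeta\|\le1$ and $\|\dot\xi\|\le C$. Put
$$V=\|\hat\zeta-\zeta\|+\|\hat p-p\|+|\hat y-y|.$$
Since $Q(\xi)=\xi$, each of $\|\hat x-\xi\|$, $\|u-\xi\|$ and $|\hat b-b|$ is at most $CV$. We apply item 1 of Lemma VII.2 to $b$, and item 2 to the pair $b,\hat b$. Together with the equations for $\zeta$ and $p$, this gives
$$V(t)\le8K\tau^{r+1}+C\int_0^tV.$$
By Grönwall's inequality, $V\le C\tau^{r+1}$ on $[0,T]$, which is the claimed bound. For $L_0$ large, $\hat x$ stays in the neighborhood on which $Q$ is the projection, so $u(t)\in\mathcal S$. ∎
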